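# The complexity of finding a second real eigenpair of a positive homogeneous polynomial map

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we determine how hard it is to find a real eigenpair, other than the Perron pair, of a homogeneous polynomial map with positive coefficients, of fixed degree $d\ge2$ in $n\ge2$ variables. Such an eigenpair exists for every map exactly when $nd$ is even. In that case a simplicial algorithm, run outside the positive orthant, finds one to any prescribed residual. We prove that this search problem is PPAD-complete for even $n$, and PPA-complete for odd $n$ and even $d$. Both hardness results hold for polynomially bounded integer coefficients, residual tolerance one and a known Perron vector. When $n$ and $d$ are odd, deciding whether a second real eigenvalue exists is complete for the existential theory of the reals.

**Keywords** Nonnegative homogeneous polynomial map · Nonnegative tensors · Real eigenpair · Sperner's lemma · PPAD · PPA

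## 1 Introduction

The largest eigenvalue of a nonnegative tensor, in the sense of [17, 24], is well understood. Its Perron–Frobenius theory was developed in [3, 12]. It can be computed by power methods [12, 20] and Newton methods [18, 21], and it can be approximated in polynomial time [11].

Ni and Qi [21] treated the problem in terms of polynomial maps. They proved that the Jacobian of the eigenvalue equations is nonsingular at the Perron pair, and obtained a quadratically convergent method. They ended by suggesting that their technique might also find the other eigenvalues. Newton's method does converge locally at any eigenpair with a nonsingular Jacobian. The real question is global: once the Perron pair is known, can one more real eigenpair be found efficiently?

Throughout, $P=(P_1,\dots,P_n)^T$ is a homogeneous polynomial map on $\mathbb R^n$, $n\ge2$, of fixed degree $d\ge2$. We call $P$ *positive* if every monomial of degree $d$ has a positive coefficient in every $P_i$. Equivalently, the semi-symmetric tensor associated with $P$ in [21] is positive.

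**Definition 1.1** A *real eigenpair* of $P$ is a pair $(\lambda,x)\in\mathbb R\times(\mathbb R^n\setminus\{0\})$ with
$$P(x)=\lambda x^{[d]},\qquad x^{[d]}=(x_1^d,\dots,x_n^d)^T.$$
A nonzero vector $x$ is *mixed* if $\min_i x_i\le0\le\max_i x_i$. A *second eigenpair* is a real eigenpair with mixed $x$. An *$\varepsilon$-solution* is a real pair $(\lambda,x)$ such that
$$x\text{ is mixed},\qquad \|x\|_\infty=1,\qquad \|P(x)-\lambda x^{[d]}\|_\infty\le\varepsilon. \tag{1.1}$$
The problem $\mathrm{SECOND}(d)$ is to find a rational $\varepsilon$-solution, given a positive $P$ with integer coefficients and a rational $\varepsilon\in(0,1]$, all written in binary.

**Theorem 1.1** ([3, 12]) *A positive map $P$ has a positive eigenvector, unique up to scaling. Its eigenvalue is*
$$\rho=\max_{y\ge0,\ y\ne0}\ \min_{i:\,y_i>0}\frac{P_i(y)}{y_i^d}.$$

By Lemma 2.1 below, the second eigenpairs are exactly the real eigenpairs with $\lambda\ne\rho$. Any one of them is acceptable. We obtain the following classification (Theorems 3.2, 5.1 and 5.2).

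| Parities | A second eigenpair | Complexity for each fixed $d\ge2$ |
|---|---|---|
| $n$ even | always exists | $\mathrm{SECOND}(d)$ is PPAD-complete |
| $n$ odd, $d$ even | always exists | $\mathrm{SECOND}(d)$ is PPA-complete |
| $n$ odd, $d$ odd | may not exist | existence is $\exists\mathbb R$-complete |

Here PPA consists of the search problems reducible to finding a second vertex of degree one in a graph of maximum degree two given by a circuit. Its directed analogue is $\mathrm{PPAD}\subseteq\mathrm{PPA}$ [23]. Nash equilibrium is complete for PPAD [5, 7], and necklace splitting is complete for PPA [10]. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the decision problems reducible to the solvability of real polynomial systems.

Real eigenpairs can be computed by homotopy methods [4] and semidefinite relaxations [22], without a polynomial time bound. For a different notion of eigenpair, a complex one can be found in polynomial time on average [2]. The closest hardness results are those of Hillar and Lim [15], who showed for instance that deciding whether a prescribed number is an eigenvalue of a general tensor is NP-hard. A spectral threshold problem is shown to be $\exists\mathbb R$-hard in [19]. These results do not cover a problem in which a solution is guaranteed and any solution is accepted. The link between PPA and nonorientable spaces, which explains the second row of the table, is due to Grigni [14]; see also [9].

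Section 2 shows how to hide a map with coefficients of both signs inside a positive map. The simplicial algorithm and the upper bounds are given in Sect. 3. In Sect. 4 we express two complete problems by polynomial equations, and in Sect. 5 we prove hardness.

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the all-ones vector and $e_i$ for the unit vectors. Let
$$\ell(x)=\sum_i x_i,\qquad w(x)=x-\frac{\ell(x)}n e,\qquad Ux=(w_1(x),\dots,w_{n-1}(x))^T.$$
The notation $O^*(\cdot)$ hides a factor that is polynomial in parameters named in each section.

## 2 A real polynomial map and its associated positive map

**Lemma 2.1** *A real eigenpair $(\lambda,x)$ of a positive map is a second eigenpair if and only if $\lambda\ne\rho$. In that case $|\lambda|<\rho$.*

*Proof* If $x$ is not mixed, then $x$ or $-x$ is positive, and $\lambda=\rho$.

Let $x$ be mixed. If $x\ge0$ or $x\le0$, then some $x_i=0$ while $P_i(x)\ne0$, which is impossible. Hence $x_jx_k<0$ for some $j,k$. The monomials $x_j^d$ and $x_j^{d-1}x_k$ have opposite signs, so $|\lambda||x_i|^d<P_i(|x|)$ for all $i$. Theorem 1.1 gives $|\lambda|<\rho$. □

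In the rest of this section $g$ is a homogeneous polynomial map on $\mathbb R^{n-1}$ whose coefficients have modulus at most $G$, where $G\ge1$. The notation $O^*$ refers to $n$ and $G$.

If $x$ is mixed and $\|x\|_\infty=1$, then $\max x_i-\min x_i\ge1$. Hence $\|w(x)\|_\infty\ge1/2$ and
$$\|Ux\|\ge\frac1{2n}. \tag{2.1}$$

For even $d$, a large multiple of $\ell(x)^de$ makes any map positive. This is not enough for us, because $\ell(x)^de$ has every vector in $\{\pm1\}^n$ as an eigenvector. We add a cyclic term which excludes such eigenvectors.

**Lemma 2.2** *Let $d$ be even and $g$ quadratic. Put $f_i(x)=g_i(Ux)$ for $i<n$, and $f_n=-\sum_{i<n}f_i$. Let $C=O^*(1)$ exceed the moduli of all coefficients of $f$, and let $K\ge1$. With indices modulo $n$, define*
$$P_i(x)=\big(\|x\|^2+\ell(x)^2\big)^{(d-2)/2}\Big(f_{i+1}(x)+C\ell(x)^2+K\ell(x)x_{i+1}\Big). \tag{2.2}$$
*Then $P$ is positive, with Perron vector $e$. If $(\lambda,x)$ is an $\varepsilon$-solution with $\varepsilon\le1$, then $z=Ux$ and $\mu=-K\ell(x)$ satisfy*
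$$\|g(z)-\mu z\|=O^*(\varepsilon+1/K).$$

*Proof* All coefficients of both factors in (2.2) are positive, and $f(e)=0$. This gives the first assertion.

The first factor is at least one at $x$. Dividing by it and writing $\ell=\ell(x)$, we obtain, for some real $\lambda'$,
$$|f_{i+1}(x)+C\ell^2+K\ell x_{i+1}-\lambda'x_i^d|\le\varepsilon,\qquad i=1,\dots,n. \tag{2.3}$$
Let $F=O^*(1)$ bound every $|f_i|+C\ell^2+1$ on $[-1,1]^n$. We claim that $K|\ell|\le4nF$.

Otherwise, dividing (2.3) by $K\ell$ gives a real $\kappa$ with
$$|x_{i+1}-\kappa x_i^d|\le\tau:=\frac1{4n},\qquad i=1,\dots,n.$$
These inequalities are preserved when $(x,\kappa)$ is replaced by $(-x,-\kappa)$, so assume $\kappa\ge0$. Then all $x_i\ge-\tau$. Hence some $x_j=1$, and therefore $\kappa\le1+\tau$. It follows that $x_{i+1}\le|x_i|+2\tau$ for all $i$. Going backwards from $j$, and using $x_i\ge-\tau$ at each step, we get
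$$x_{j-m}\ge1-2m\tau>\tfrac12,\qquad 0\le m<n.$$
Thus $x$ is not mixed, a contradiction. The claim is proved.

Now sum the expressions in (2.3). Since $\sum f_i=0$ and $\sum x_i^d\ge1$,
$$|\lambda'|\le(nC+K)\ell^2+n\varepsilon=O^*(\varepsilon+1/K).$$
Also $C\ell^2$ and $K\ell\,(x-w(x))=K\ell^2e/n$ are $O^*(1/K)$. Hence (2.3) gives $f(x)+K\ell\,w(x)=O^*(\varepsilon+1/K)$. The first $n-1$ coordinates of this vector form $g(z)-\mu z$. □

We call $g$ *tangent* if $z^Tg(z)=0$ for all $z$.

**Lemma 2.3** *Let $d\ge3$ be odd, and let $g$ be cubic and tangent. Put $f(x)=U^Tg(Ux)$, let $C=O^*(1)$ exceed the moduli of its coefficients, and define*
$$P(x)=\big(\|x\|^2+\ell(x)^2\big)^{(d-3)/2}\big(f(x)+C\ell(x)^3e\big). \tag{2.4}$$
*Then $P$ is positive, with Perron vector $e$. Every $\varepsilon$-solution satisfies $\|g(Ux)\|_\infty\le6n^2\varepsilon$. Moreover, $P$ has a second eigenpair if and only if $g$ vanishes at some real $z\ne0$.*

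*Proof* The first assertion follows as before. An $\varepsilon$-solution gives
$$\|f(x)+C\ell(x)^3e-\lambda'x^{[d]}\|_\infty\le\varepsilon$$
for some $\lambda'$. The vector $w=w(x)$ is orthogonal to $e$. It is also orthogonal to $f(x)$, because $Uw=Ux$ and $g$ is tangent. Since $d$ is odd and $x$ is mixed,
$$w^Tx^{[d]}=\frac1n\sum_{i<j}(x_i-x_j)(x_i^d-x_j^d)\ge\frac1n.$$
Taking the inner product with $w$, where $\|w\|_1\le2n$, gives $|\lambda'|\le2n^2\varepsilon$. As $g_i(Ux)=f_i(x)-f_n(x)$, we obtain $|g_i(Ux)|\le2\varepsilon+2|\lambda'|\le6n^2\varepsilon$.

Taking $\varepsilon=0$ and using (2.1), we see that a second eigenpair gives a nontrivial zero of $g$. Conversely, let $g(z)=0$ with $z\ne0$. Then $x=(z,-\sum z_i)$ is mixed and $P(x)=0$. □

*Example 2.1* Let $n$ and $d$ be odd. Identify $\mathbb R^{n-1}$ with $\mathbb C^{(n-1)/2}$, and take $g(z)=\mathrm i\|z\|^2z$. This map is tangent and vanishes only at the origin. So $\rho$ is the only eigenvalue of the positive map (2.4) that has a real eigenvector.

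## 3 Algorithm for finding a second real eigenpair

Let $S=\{x:\|x\|_1=1\}$, and let $\Delta$ be its nonnegative facet. Let $\Omega$ be the set of mixed points of $S$. It is the union of all facets other than $\Delta$ and $-\Delta$.

Sperner's lemma inside $\Delta$ yields the Perron vector. We use the same boundary condition from the other side, in $\Omega$. In this section $P$ has positive integer coefficients and input length $L$, and $0<\varepsilon\le1$.

**Lemma 3.1** *There is a continuous map $\varphi:\Omega\to\{y:\ell(y)=0\}$ with the following properties.*

(1) *It can be evaluated exactly at rational points in polynomial time, and has Lipschitz constant $2^{\mathrm{poly}(L)}$ on each facet.*

(2) *If $x\in\Omega\cap(\Delta\cup-\Delta)$ and $x_i=0$, then $\varphi_i(x)>0$.*

(3) *For some $\eta=\varepsilon2^{-\mathrm{poly}(L)}$, every rational $x$ with $\|\varphi(x)\|\le\eta$ yields an $\varepsilon$-solution in polynomial time.*

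(4) *If $d$ is even, then $\varphi(-x)=\varphi(x)$.*

*Proof* For even $d$, take
$$\varphi(x)=P(x)-\frac{\ell(P(x))}{\sum_i x_i^d}\,x^{[d]}.$$
All four properties are immediate. For (3) we rescale $x$, using $\|x\|_\infty\ge1/n$.

Let $d$ be odd. For mixed $y$, put
$$E(y)=P(y)-\frac{y^TP(y)}{\sum_i y_i^{d+1}}\,y^{[d]},\qquad m(y)=e-\frac{\ell(y)}{\|y\|^2}\,y.$$
Both vectors are orthogonal to $y$. Since $y$ is mixed, some coordinate of $m$ is at least one, so $\|m\|\ge1$. We have an orthogonal decomposition
$$E=\tau+\frac{\ell(E)}{\|m\|^2}\,m,\qquad \tau\perp e,\quad \tau\perp y. \tag{3.1}$$

For mixed $x$, let
$$t(x)=\frac{\max x_i+\min x_i}{\max x_i-\min x_i}\in[-1,1].$$
Given $x\in\Omega$, choose $c$ so that $y=x+ce$ has $t(y)$ equal to the point of $[-1,1]$ nearest to $2t(x)$. Then $y$ is mixed and $1/(2n)\le\|y\|_\infty\le1$. With $\theta=\max(0,2|t(x)|-1)$, define
$$\varphi(x)=(1-\theta)\,\tau(y)-\big[(1-\theta)\,\ell(E(y))+\theta\operatorname{sign}t(x)\big]\,w(x). \tag{3.2}$$
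The two terms are orthogonal, and $\|w(x)\|\ge1/(2n)$.

All denominators above are bounded below by inverse polynomials in $n$, which gives (1). On $\Omega\cap\Delta$ we have $\varphi=-w$, and on $\Omega\cap-\Delta$ we have $\varphi=w$. This gives (2).

If $\theta=0$, then (3.1) and (3.2) give $\|E(y)\|\le(1+2n)\|\varphi(x)\|$. So a rescaling of $y$ provides the solution required in (3).

It remains to show that $\|\varphi(x)\|\ge2^{-\mathrm{poly}(L)}$ when $\theta>0$. Since $E$ is odd, we may assume $t(x)>0$. Then $y\ge0$, some $y_i=0$, and $\max y_j\ge1/n$. Thus $E_i\ge n^{-d}$ and $m_i=1$. By (3.1),
$$\|\tau\|\ge n^{-d}/2\qquad\text{or}\qquad\ell(E)\ge n^{-d}/2.$$
Let $Z=2^{\mathrm{poly}(L)}$ bound $1+|\ell(E)|$. If $1-\theta\le1/(2Z)$, the bracket in (3.2) is at least $1/2$. Otherwise either alternative gives $\|\varphi(x)\|\ge n^{-d}/(8nZ)$. □

Triangulate $\Delta$ by Kuhn's subdivision [16] with vertices in $M^{-1}\mathbb Z^n$, and carry it to the other facets by changes of sign. This triangulation of $S$ is centrally symmetric and has mesh $O(n/M)$. Adjacent simplices can be computed in time polynomial in $n$ and $\log M$.

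Label a vertex $x\in\Omega$ by the least $i$ with $\varphi_i(x)\le0$. Such an $i$ exists because $\ell(\varphi(x))=0$.

We use the graph from Cohen's proof of Sperner's lemma [6]. Put $\Delta_k=\operatorname{conv}(e_1,\dots,e_k)$. The *regions of level $k$* are $\Delta_k$ and $-\Delta_k$ for $k<n$, and $\Omega$ for $k=n$. A *node of level $k$* is a $(k-1)$-simplex in such a region whose labels include $1,\dots,k-1$. For $k\ge2$, a *door* of the node is a facet with exactly these labels.

An interior door joins the two nodes that contain it. By Lemma 3.1(2), a door on the boundary of its region lies in $\pm\Delta_{k-1}$. It is then itself a node of level $k-1$, and we join it to the node of level $k$ that contains it.

A node of level $k\ge2$ has two doors if a label is repeated. Otherwise it has one door and, when $k<n$, one edge to the next level. So all nodes have degree two, except $e_1$, $-e_1$ and the *complete* simplices of $\Omega$, which carry all $n$ labels. These have degree one.

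**Algorithm 3.1** *Exterior simplicial method*

*Step 0. Choose $M$, with $\log M$ polynomial in $L$ and $\log(1/\varepsilon)$, so that each $\varphi_i$ varies by at most $\eta/n^2$ on every simplex.*

*Step 1. Start at the node $e_1$ and move to its only neighbour.*

*Step 2. While the current node has degree two, move to the neighbour which was not just visited.*

*Step 3. Apply Lemma 3.1(3) to a vertex of the last node.*

**Theorem 3.1** *If $nd$ is even, then Algorithm 3.1 returns an $\varepsilon$-solution. The problem $\mathrm{SECOND}(d)$ is in PPA for even $d$. Its restriction to even $n$ is in PPAD for every $d$.*

*Proof* At a vertex of a complete simplex, all $\varphi_i\le\eta/n^2$. Their sum is zero, so $\|\varphi\|\le\eta$. It therefore suffices to find a node of degree one other than $\pm e_1$.

Let $d$ be even. Then $x\mapsto-x$ is an automorphism of the graph which fixes no node and no edge. It cannot reverse a path, so the path from $e_1$ does not end at $-e_1$. The quotient graph has the known vertex $\{\pm e_1\}$ of degree one, and all its other vertices of degree one are complete simplices. This is a reduction to PPA.

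Let $n$ be even. Orient $S$, and hence $\Omega$. Orient each lower region as part of the boundary of the region above it. Give a door of a node the sign $+1$ or $-1$ according as the order of its labels agrees or disagrees with the boundary orientation of that node. Then:

- two doors of one node have opposite signs;
- an interior door has opposite signs in its two nodes;
- if a node of level $2\le k<n$ has labels $1,\dots,k$, its sign as a door of level $k+1$ is $(-1)^{k-1}$ times the sign of its own door.

Choose $\sigma_k=\pm1$ with $\sigma_{k+1}=(-1)^{k-1}\sigma_k$. Let an edge enter a node of level $k$ through a door of sign $\sigma_k$, and leave through a door of sign $-\sigma_k$. Every node of degree two then has one incoming and one outgoing edge.

Since $n$ is even, $x\mapsto-x$ preserves the orientation of $S$, and hence matches the orientations of the lower regions. So $e_1$ and $-e_1$ are both sources or both sinks. We choose $\sigma_2$ to make them sources. In particular, they lie on different paths.

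Goldberg and Hollender [13] proved that the following problem is in PPAD: given circuits for a digraph with in-degrees and out-degrees at most one, and two of its sources, find a sink or another source. This completes the proof. □

**Theorem 3.2** *Let $n,d\ge2$. Every positive map of degree $d$ on $\mathbb R^n$ has a second eigenpair if and only if $nd$ is even.*

*Proof* Let $nd$ be even. Approximate $P$ by positive rational maps, clear denominators, and apply Theorem 3.1 with $\varepsilon\to0$. The mixed vectors with $\|x\|_\infty=1$ form a compact set, and the corresponding approximate eigenvalues of $P$ are bounded. A limit point is a second eigenpair. The converse is Example 2.1. □

*Remark* Existence is to be expected from the number $nd^{n-1}$ of complex eigenvalues [24] and the nonsingularity of the Perron pair [21, Lemma 4.1]. The simplicial proof is needed for the complexity bounds.

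## 4 Threshold networks and polynomial equations

**Definition 4.1** A *threshold network* with $p$ gates is a list of rational affine forms $a_j(s,v)$, $j=1,\dots,p$. Here $s\in\mathbb R^p$, and $v$ is an optional input with entries in $[-1,1]$. A *state* for $v$ is a vector $s\in[-1,1]^p$ such that
$$s_j=\operatorname{sign}a_j(s,v)\qquad\text{whenever }|a_j(s,v)|\ge1.$$
We require the moduli of the coefficients of each $a_j$, including its constant term, to have sum at most $p$.

The last condition can be met by adding idle gates with $a_j=1$. This takes polynomial time if the coefficients are polynomially bounded.

Our first source problem is PURE-CIRCUIT, which is PPAD-complete [8]. Its variables take values in $\{0,1,\bot\}$, and each is an output of exactly one gate. One must satisfy all gates, which are of two types.

- A NOR gate has two inputs. Its output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
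- A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.

**Lemma 4.1** *From an instance of PURE-CIRCUIT one can construct, in polynomial time, a network without input whose states give solutions of the instance.*

*Proof* Read $+1$ as $1$, $-1$ as $0$, and other values as $\bot$. For a NOR gate with inputs $s_i,s_j$, use the form $-2(s_i+s_j+1)$. For the outputs of a PURIFY gate with input $s_i$, use $2s_i+1$ and $2s_i-1$. □

Our second source problem is two-dimensional TUCKER, which is PPA-complete [1]. A circuit assigns a label $T(\kappa)\in\{\pm e_1,\pm e_2\}\subset\mathbb R^2$ to each point $\kappa$ of a uniform grid on $[-1,1]^2$, whose spacing $h$ may be exponentially small. On the boundary, $T(-\kappa)=-T(\kappa)$. One must find two grid points with opposite labels and $\|\kappa-\kappa'\|_\infty\le h$.

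The next proof adapts two known devices. One is the folding of a fine grid into many coarse coordinates [5], done here by angle doubling. The other is averaging over shifted copies of a circuit [5, 7].

**Lemma 4.2** *From an instance of TUCKER one can construct, in polynomial time, a network whose input is a symmetric $3\times3$ matrix, and a $2\times3$ matrix $B(s)$ whose entries are averages of gate values, with the following property. If $u\in\mathbb R^3$ is a unit vector, $s$ is a state for $v=uu^T$, and*
$$\|B(s)u\|_1\le\tfrac12, \tag{4.1}$$
*then a solution of the instance can be computed from $s$ in polynomial time.*

*Proof* Call an affine function of the input and the gate values a *signal*.

Any fixed continuous function of boundedly many signals, ranging over a fixed compact set, can be approximated to any fixed accuracy by a new signal, using boundedly many gates. To see this, approximate the function by a polynomial, and write the polynomial as a sum of univariate functions $\psi$ of rational linear forms. Approximate each $\psi$ by a staircase
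$$\psi(c_0)+\sum_k\big(\psi(c_k)-\psi(c_{k-1})\big)\frac{1+s_k}2 .$$
Here the $c_k$ form a fine partition, and gate $k$ compares the argument with $c_k$. The gates are made so steep that at most one is undecided. The approximation then holds in every state.

*Angle doubling.* Let $\delta_0=10^{-4}$. Choose $m$ so that $2^{-m}$ is a sufficiently small constant multiple of $h$. For each of the six entries $v_{ab}$ with $a\le b$, construct complex signals $z_0,\dots,z_m$ with
$$|z_0-\exp(2\pi\mathrm i\,v_{ab}/4)|\le\delta_0,\qquad \big|z_{k+1}-(z_k/|z_k|)^2\big|\le\delta_0 .$$
Measure angles in full turns. The arguments of the $z_k$ have real representatives $\alpha_k$ with
$$|\alpha_0-v_{ab}/4|\le\delta_0,\qquad|\alpha_{k+1}-2\alpha_k|\le\delta_0 .$$
Put $v^*_{ab}=4\alpha_m/2^m$. Then $|v^*_{ab}-v_{ab}|\le8\delta_0$. So the symmetric matrix $v^*$ is within $0.003$ of $uu^T$ in the spectral norm. It has a leading unit eigenvector $x^*$ within $0.01$ of $u$.

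Suppose that the argument of every $z_k$ is known modulo one, to within $\delta_0$. Take the representative $\tilde\alpha_0$ nearest to zero, and successively the representative $\tilde\alpha_{k+1}$ nearest to $2\tilde\alpha_k$. By induction $|\tilde\alpha_k-\alpha_k|\le\delta_0$, because the correct representative is within $4\delta_0$ of $2\tilde\alpha_k$. Thus coarse readings of the signals determine $v^*$ to within $2^{-m}$. Since the leading eigenvalue is well separated, they determine $\pm x^*$ to within $O(2^{-m})$, in polynomial time.

*Reading the signals.* There are $12(m+1)$ real signals, all in $[-2,2]$. We use $K=1200(m+1)$ copies of a Boolean circuit. Copy $c\in\{1,\dots,K\}$ reads each signal $\omega$ through gates with the forms
$$\frac{4K}{\delta_0}\big(\omega-(l+c/K)\delta_0\big),\qquad l\in\mathbb Z,\quad|l|\le3/\delta_0 .$$
For each signal, at most one of these forms, over all $l$ and $c$, has modulus below one. Call a copy *good* if all its forms have modulus at least one. At least $99\%$ of the copies are good, and a good copy knows every signal to within $\delta_0$.

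Each copy is built from NOR gates as in Lemma 4.1. On correct readings it computes:

- a rational vector $x$ with $x_3\ge0$, within $O(2^{-m})$ of $\sigma x^*$ for some $\sigma=\pm1$;
- a grid point $\kappa$ nearest to $\pi(x):=(x_1,x_2)/\|x\|_\infty$;
- the matrix $T(\kappa)x^T$, with each entry represented to within $0.01$ as an average of $200$ gate values.

Let $B(s)$ be the average of these matrices over all copies.

*Finding a solution.* For a good copy, the product of its matrix with $u$ is within $0.06$ of $\sigma T(\kappa)$ in the $1$-norm. For any other copy, the product has $1$-norm at most $4$. Suppose that no two good copies have opposite vectors $\sigma T(\kappa)$. Then the average of these vectors has $1$-norm one, and
$$\|B(s)u\|_1\ge0.99\cdot0.94-0.04>\tfrac12 .$$
So (4.1) gives two good copies with $\sigma T(\kappa)=-\sigma'T(\kappa')$.

If $\sigma=\sigma'$, then $x-x'=O(2^{-m})$. Thus $\kappa$ and $\kappa'$ are neighbours with opposite labels.

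If $\sigma=-\sigma'$, then $x+x'=O(2^{-m})$. Both third coordinates are nonnegative, so both are $O(2^{-m})$. Hence $\kappa$ and $\kappa'$ lie on the boundary. Since $\pi$ is odd, $-\kappa'$ is a neighbour of $\kappa$, and $T(-\kappa')=-T(\kappa')=-T(\kappa)$.

Testing all pairs of copies therefore finds a solution. □

We now replace gates by cube roots. Given a network, put $\delta=1/(100p)$, and let $k$ be the least integer with $3^{k-1}\ge600p^2$. Introduce $q=pk$ unknowns $r_{j,i}$, and write $\hat r=(r_{1,k},\dots,r_{p,k})$. Consider the equations
$$r_{j,1}^3=4a_j(\hat r,v),\qquad r_{j,i+1}^3=r_{j,i}\quad(1\le i<k).$$
We abbreviate them as
$$r_l^3=b_l(r,v),\qquad l=1,\dots,q. \tag{4.2}$$
The $b_l$ are affine, and $|b_l(r,v)|\le4p\max(1,\|r\|_\infty)$.

**Lemma 4.3** *If a real vector $r$ satisfies each equation in (4.2) to within $\delta$, then rounding $\hat r$ gives a state $s$ for $v$ with $\|s-\hat r\|_\infty\le\delta$.*

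*Proof* The equation for a coordinate of largest modulus gives $\|r\|_\infty\le3p$. If $|r_{j,i}|\le1+c$ with $c\ge0$, then $|r_{j,i+1}|\le1+(c+\delta)/3$. By the choice of $k$, it follows that $|\hat r_j|\le1+\delta$.

Put $s_j=\operatorname{sign}\hat r_j$ if $|\hat r_j|\ge1-\delta$, and $s_j=\hat r_j$ otherwise. Suppose that $a_j(s,v)\ge1$. Then $a_j(\hat r,v)\ge1-p\delta\ge1/2$, so $r_{j,1}\ge1$. Since $(1-\delta)^3\le1-2\delta$, induction gives $r_{j,i}\ge1-\delta$ for all $i$. Hence $s_j=1$. The case $a_j(s,v)\le-1$ is symmetric. □

Next we make the equations quadratic and add a variable $t$ which switches the network on or off. Put
$$\eta_1=\frac{\delta}{100p^2},\qquad\gamma=\frac{\eta_1}{109qp^4}.$$
For $\xi=(t,r,y)\in\mathbb R^{2q+1}$, define $\Phi(\xi,v)$ by
$$\begin{aligned}\Phi_t&=t-t^2-\gamma\big(\|r\|^2+\|y\|^2\big),\\ \Phi_{r_l}&=r_l(1-t+y_l)-t\,b_l(r,v),\\ \Phi_{y_l}&=y_l-r_l^2 .\end{aligned} \tag{4.3}$$

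**Lemma 4.4** *Let $\|\Phi(\xi,v)\|_\infty\le\eta\le\eta_1$. Then one of the following holds.*

(1) $\|\xi\|_\infty\le104p^2\eta$.

(2) *$|1-t|\le\delta$, and $r$ satisfies each equation in (4.2) to within $\delta$.*

*Proof* The first equation gives $t(1-t)\ge-\eta$, so $-\eta\le t\le1+\eta$. Hence $1-t+y_l\ge r_l^2-2\eta$. For $R=\|r\|_\infty$, the second equation gives
$$R(R^2-2\eta)\le4p(1+\eta)\max(1,R)+\eta .$$
Thus $R\le3p$, $|y_l|\le10p^2$ and $|b_l|\le12p^2$. By the choice of $\gamma$, we get $|t(1-t)|\le2\eta_1$. So $|1-t|\le4\eta_1$ or $|t|\le4\eta_1$.

In the first case,
$$|r_l^3-b_l|\le\eta+|r_l|\big(|1-t|+\eta\big)+|1-t|\,|b_l|\le64p^2\eta_1\le\delta ,$$
and (2) holds.

In the second case, $1-t+y_l\ge1/2$, so $|r_l|\le2\eta+24p^2|t|\le1$. Therefore $\nu=\max(\|r\|_\infty,\|y\|_\infty)$ satisfies $\nu\le3\eta+24p^2|t|\le1$. The first equation gives $|t|\le2\eta+4\gamma q\nu$. Combining these estimates yields $\nu\le51p^2\eta+\nu/2$. So $\nu\le102p^2\eta$ and $|t|\le104p^2\eta$. □

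## 5 Complexity of the second real eigenpair

In this section $O^*$ refers to the number $p$ of gates. The hidden factors do not depend on the tolerance $\eta$.

The equations (4.3) must now be made homogeneous. For TUCKER, the input $\pm u$ ranges over the projective plane, where every linear form vanishes somewhere. So no single coordinate can serve as the homogenizing variable. We use $u$ itself, regarded as a quaternion.

**Lemma 5.1** *From an instance of PURE-CIRCUIT (respectively TUCKER) one can construct, in polynomial time, a rational homogeneous quadratic map $g$ on $\mathbb R^N$ with $N\ge p$ odd (respectively even), and a number $\eta>0$, as follows. The coefficients of $g$ and $1/\eta$ are $O^*(1)$. A solution of the instance can be computed in polynomial time from any rational $(\mu,Y)$ with*
$$Y\ne0,\qquad\|g(Y)-\mu Y\|\le\eta\|Y\|^2. \tag{5.1}$$

*Proof* Consider TUCKER first, with the network of Lemma 4.2. Identify $\mathbb R^3$ with the purely imaginary quaternions in $\mathbb H$. For each coordinate $\xi_a$ of $\xi$, introduce a variable $Y_a\in\mathbb H$, intended to equal $\xi_au$. Then $Y$ ranges over $\mathbb R^N$ with $N=4(2q+1)$. Write $(Y_a)_\alpha$, $\alpha=1,2,3$, for the imaginary components of $Y_a$.

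Each $\Phi_a$ is a linear combination of monomials of three types. Define a quadratic form $\hat\Phi_a(u,Y)$ by the substitutions
$$\xi_b\mapsto\langle Y_b,u\rangle,\qquad\xi_b\xi_c\mapsto\langle Y_b,Y_c\rangle,\qquad t\,v_{\alpha\beta}\mapsto(Y_t)_\alpha u_\beta .$$
If $\|u\|=1$ and $Y_b=\xi_bu$ for all $b$, then $\hat\Phi_a(u,Y)=\Phi_a(\xi,uu^T)$.

The vector $B(\hat r)u-t(u_1,u_2)^T$ is bilinear in $\xi$ and $u$. Replacing $\xi_au_\alpha$ by $(Y_a)_\alpha$ turns it into a linear map $\Lambda(Y)\in\mathbb R^2$. We now set
$$u=(-\Lambda(Y),\mu)\in\mathbb R^3, \tag{5.2}$$
and define
$$H_a(\mu,Y)=\hat\Phi_a(u,Y)+\operatorname{Im}(Y_a\bar u)\in\mathbb H .$$
This is a system of $N$ real quadratic forms in $(\mu,Y)$, all vanishing at $Y=0$. Thus
$$H(\mu,Y)=\mu AY+Q(Y),$$
where $A$ is a matrix and $Q$ is quadratic.

Let $\mathbf k$ be the third imaginary unit. Block $a$ of $AY$ is $Y_a\bar{\mathbf k}$, except that the blocks indexed by the $r_l$ contain an additional real linear function of $Y_t$. Right multiplication by $\bar{\mathbf k}$ is orthogonal. So $A$ is inverted by first recovering $Y_t$ and then the other blocks, and $\|A^{-1}\|=O^*(1)$. Put $g=-A^{-1}Q$. Then
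$$H(\mu,Y)=A\big(\mu Y-g(Y)\big).$$

Let (5.1) hold, with $\eta$ a sufficiently small inverse polynomial in $p$. Scale $(\mu,Y)$ so that $\|Y\|=1$. Then $\mu$ and $\|u\|$ are $O^*(1)$, and $H=O^*(\eta)$. Since
$$\hat\Phi_t=\langle Y_t,u\rangle-\|Y_t\|^2-\gamma\sum_{a\ne t}\|Y_a\|^2,$$
we have $\|u\|\ge\gamma-O^*(\eta)\ge\gamma/2$.

Scale again, so that $\|u\|=1$. Now $\|Y\|$ and $1/\|Y\|$ are $O^*(1)$, and still $H=O^*(\eta)$. Put $\xi_a=\langle Y_a,u\rangle$. In terms of the unscaled data this is the rational number $\langle Y_a,u\rangle/\|u\|^2$. We have
$$Y_a-\xi_au=\operatorname{Im}(Y_a\bar u)\,u=O^*(\eta).$$
Consequently $\Phi(\xi,uu^T)=O^*(\eta)$ and $\|\xi\|\ge\|Y\|-O^*(\eta)$. The last bound excludes case (1) of Lemma 4.4. By case (2) and Lemma 4.3, we obtain a state $s$ for $uu^T$, with $|1-t|\le\delta$ and $\|s-\hat r\|_\infty\le\delta$.

Equation (5.2) gives
$$(1-t)(u_1,u_2)^T+B(\hat r)u=O^*(\eta).$$
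The entries of $B(s)$ and $B(\hat r)$ differ by at most $\delta\le0.01$. Hence (4.1) holds, and Lemma 4.2 gives a solution.

For PURE-CIRCUIT, use the network of Lemma 4.1, and take $Y_a\in\mathbb R$ and $u=\mu\in\mathbb R$. There is no input $v$, no map $\Lambda$ and no imaginary part, and $\mathbf k$ is replaced by $1$. Now $N=2q+1$ is odd. The same estimates give a state, and hence a solution. □

**Lemma 5.2** *From an instance of PURE-CIRCUIT one can construct, in polynomial time, a rational tangent homogeneous cubic map $g$ on $\mathbb R^N$ with $N\ge p$ odd, and a number $\eta>0$, as follows. The coefficients of $g$ and $1/\eta$ are $O^*(1)$. A solution of the instance can be computed in polynomial time from any rational $Y\ne0$ with $\|g(Y)\|\le\eta\|Y\|^3$.*

*Proof* Use the network of Lemma 4.1, and let $Y=(z_0,z)\in\mathbb R\times\mathbb C^q$. Let $\beta_l(Y)=z_0\,b_l(\operatorname{Re}z/z_0)$, which is a real linear form. Define
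$$g_0=z_0\sum_l\beta_l\operatorname{Im}z_l,\qquad g_l=\mathrm i\big(|z_l|^2z_l-z_0^2\beta_l\big),\quad l=1,\dots,q.$$
Since $\operatorname{Re}(\bar z_lg_l)=-z_0^2\beta_l\operatorname{Im}z_l$, the map is tangent.

Let $\|Y\|=1$ and $\|g(Y)\|\le\eta$. Then $|z_l|^3\le4pz_0^2+\eta$ for $l\ge1$. Either $z_0^2\ge1/2$, or some $|z_l|^2\ge1/(2q)$. For small $\eta$, both cases give $1/|z_0|=O^*(1)$.

Put $\zeta=z/z_0$ and $r=\operatorname{Re}\zeta$. Then $\|\zeta\|=O^*(1)$ and
$$|\zeta_l|^2\zeta_l-b_l(r)=O^*(\eta).$$
The imaginary part gives $|\operatorname{Im}\zeta_l|^3=O^*(\eta)$. The real part then gives $r_l^3-b_l(r)=O^*(\eta^{2/3})$. For a sufficiently small inverse polynomial $\eta$, Lemma 4.3 yields a state. □

**Theorem 5.1** *Fix $d\ge2$.*

(1) *Restricted to even $n$, $\mathrm{SECOND}(d)$ is PPAD-complete.*

(2) *If $d$ is even, then $\mathrm{SECOND}(d)$ restricted to odd $n$ is PPA-complete.*

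*Both statements remain true when $\varepsilon=1$, the coefficients are positive integers bounded by a polynomial in $n$, and the Perron vector is $e$.*

*Proof* Membership is Theorem 3.1.

For even $d$, take $g$ from Lemma 5.1 and apply Lemma 2.2 with $n=N+1$. Choose $K$ and $1/\varepsilon$ to be sufficiently large polynomials in $p$. By (2.1), every $\varepsilon$-solution then gives a pair satisfying (5.1). The dimension $n$ is even for PURE-CIRCUIT and odd for TUCKER.

For odd $d$, combine Lemmas 5.2 and 2.3 with (2.1) in the same way. Here $n$ is even.

In each case we have a positive rational map $P$ with Perron vector $e$, whose $\varepsilon$-solutions solve the source instance. Its coefficients and $1/\varepsilon$ are bounded by a polynomial in $n$.

Let $J\le n^d$ be the number of monomials of degree $d$. Multiply $P$ by $3J/\varepsilon$ and round all coefficients up to integers. The components had equal coefficient sums before rounding. We restore this by increasing the coefficient of $x_i^d$ in component $i$ by less than $J$. The resulting map $\tilde P$ has Perron vector $e$, and
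$$\|\tilde P(x)-(3J/\varepsilon)P(x)\|_\infty\le2J\qquad\text{for }\|x\|_\infty\le1 .$$
Since $2J+1\le3J$, a $1$-solution for $\tilde P$ is an $\varepsilon$-solution for $P$ after rescaling $\lambda$. □

*Remark* With the factor $4J/\varepsilon$, the reduction survives any further change of the coefficients by at most one. So the hardness is not caused by nongeneric coefficients.

**Theorem 5.2** *Fix an odd $d\ge3$. Deciding whether a positive integer map of degree $d$ in an odd number of variables has a real eigenpair with $\lambda\ne\rho$ is $\exists\mathbb R$-complete.*

*Proof* By Lemma 2.1, the question is whether a mixed eigenvector exists. This is an existential sentence over the reals.

It is $\exists\mathbb R$-hard to decide whether integer polynomials of degree at most two have a common zero $x$ in the closed unit ball [25]. Homogenize them to degree two with a variable $x_0$, and add the equation $\|x\|^2+\|s\|^2=x_0^2$. Here $s$ has one or two coordinates, so that the total number of variables is even. We obtain real quadratic forms $Q_1,\dots,Q_k$ on $\mathbb R^{2m}=\mathbb C^m$. They have a nontrivial common zero exactly when the original system has a zero in the ball.

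For $X\in\mathbb C^m$ and $Y=(Y_1,\dots,Y_k)\in(\mathbb C^m)^k$, define
$$g_X=\sum_jQ_j(X)Y_j,\qquad g_{Y_j}=\mathrm i\|Y\|^2Y_j-Q_j(X)X .$$
This is a tangent cubic map on a real space of even dimension.

Suppose that $g(X,Y)=0$ and $Y\ne0$. Then $Y_j=-\mathrm iQ_j(X)X/\|Y\|^2$, so $X\ne0$ and some $Q_j(X)\ne0$. Hence
$$g_X=-\mathrm i\,\frac{\sum_jQ_j(X)^2}{\|Y\|^2}\,X\ne0,$$
a contradiction. The nontrivial zeros of $g$ are therefore exactly the points $(X,0)$ with $X\ne0$ and all $Q_j(X)=0$.

Apply Lemma 2.3 and clear denominators. The resulting positive map has an odd number of variables, and it has a second eigenpair exactly when the original system is solvable. □

## 6 Comments

We have classified, for every fixed degree $d\ge2$, the problem of going one real eigenpair beyond the Perron pair of a positive map. In even dimension, no globalization of Newton's method, and no other algorithm, can always find a second eigenpair to residual $\varepsilon$ in time polynomial in $n$, the largest coefficient and $1/\varepsilon$, unless every problem in PPAD is solvable in polynomial time. For even degree and odd dimension the same holds with PPA. Both statements apply already to positive tensors of order three.

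Theorem 5.1 concerns real eigenpairs, with accuracy measured by the residual. In our hard instances the other real eigenvalues are small compared with $\rho$, and the difficulty lies in the eigenvector. We have not determined the complexity of computing a second real eigenvalue alone when $nd$ is even. The tensors we construct need not be symmetric, and the corresponding classification for symmetric positive tensors is also left open.
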